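# The cost of having no trusted curator in private pointwise treatment-effect estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private estimation of a conditional average treatment effect at a point when nobody may pool the $n$ records. Treatment and outcome are binary, overlap is fixed, and the $d$ covariates have an unknown measurable density between $1/2$ and $3/2$. The propensity, control regression and contrast have arbitrary known Hölder orders $\alpha,\beta,\gamma$.

A release is *$m$-divisible* if, for every balanced split of the records into $m$ groups, the groups can produce it by a protocol whose whole transcript is private. The number of rounds is unrestricted. The class contains noisy gradient descent under standard Gaussian calibration. It also contains every protocol that is information-theoretically private against coalitions of a fraction $1-1/m$ of the individuals.

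Put $s=\alpha+\beta$, $s_1=\min(\alpha,1)+\min(\beta,1)$ and $\nu=2+d/\gamma$. For $\nu s<d$, fixed $m$ and a fixed privacy budget, two rounds of noisy sums attain expected absolute error and honest interval length of order

$$n^{-(s_1+2s)/(\nu s_1+2d)}.$$

For every $\omega>0$, no $m$-divisible release improves this exponent by more than $\omega$, provided $m$ is large enough and the additive privacy parameter is below a sufficiently high power of $1/n$. If $\alpha,\beta\le1$, then $m=2$ suffices. A trusted curator attains the strictly larger exponent $(s_1+s)/(\nu s_1+d)$. For $\nu s\ge d$, the optimal exponent is $1/\nu$ with or without a curator.

## 1 Introduction

This paper gives upper and lower bounds with matching exponents for private pointwise causal inference without a trusted curator. The bounds cover every dimension and every Hölder order, and they assume no regularity of the design density. The converse applies to arbitrarily interactive procedures that tolerate sufficiently large coalitions.

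The starting point is the source paper [S], which treats $d=1$, $\alpha=\beta=1/10$ and $\gamma=1$. It shows that pure privacy leaves the rate $n^{-1/4}$ unchanged whenever $\epsilon\ge n^{-1/4}$. Its estimator finds the rare pairs of records with almost equal covariates, so it needs someone who sees the records together.

Much private computation works differently. Noisy gradient descent and secure aggregation use only sums of per-record contributions, although they may revisit the same records many times. We ask whether enough interaction lets such methods match the curator. With rough nuisances it does not.

We model these methods by $m$-divisible releases (Definition 2). With $N=n\epsilon/\sqrt m$, the benchmark is

$$
r=\begin{cases}
(n^{s_1}N^{2s})^{-1/(\nu s_1+2d)},&\nu s<d,\\
n^{-1/\nu},&\nu s\ge d.
\end{cases}
\tag{1}
$$

The results hold for fixed budgets and, when $\nu s<d$, over an explicit range of polynomially shrinking budgets (Assumption 1).

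- Theorem 1 attains error and interval length $Cr$ with pure privacy.
- Theorem 2 gives the lower bound $cn^{-\omega}r$ when $m\ge m_0(\omega)$ and the additive privacy parameter is at most $n^{-m_0(\omega)}$. If $\alpha,\beta\le1$, every $m\ge2$ is allowed.

In the model of [S], the fixed-budget exponent therefore falls from $1/4$ to $3/13$ once half of the individuals may collude.

The attaining release first publishes noisy tables at two spatial scales. It then releases one estimating equation built from those tables.

The converse has two parts. The first is an inequality for degenerate U-statistics of every order under fully interactive private protocols (Lemma 4). All but one of the kernel's arguments enter this inequality through an $L_1$ norm. The second is a prior made of a Poisson cloud of local changes to the density and nuisances. It cancels the treatment-effect score except on rare configurations of nearby records, where the inequality is strongest.

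Section 2 reviews related work, and Section 3 defines the decision problems. Sections 4 and 5 give the release and the matching bounds, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Related work

From [S] we take the causal experiment, the two decision criteria, the use of a squared partition of unity, and the reduction from interval length to testing. Its coupling bound holds for curators, so it cannot detect the cost studied here.

Kennedy et al. [2024] obtain nonprivate pointwise rates under conditions on estimating the design. For an unknown density bounded above and below, the closest result is Hou and Li [2026, Theorems 3.1–3.2]. In our notation, they attain the exponent $(s_1+s)/(\nu s_1+d)$ when $\nu s<d$, and prove a lower bound with an arbitrarily small exponent gap. Aronow and Lopatto [2026] solve the analogous variance problem using corrected differences and moment-matching priors. Our estimator adapts the two-scale idea of these papers to noisy tables. Lemma 5 is a version of rough-design moment matching, arranged so that the unmatched part is an explicit sum of U-statistics.

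Beimel et al. [2008] study distributed privacy against coalitions, and McGregor et al. [2010] separate two-party from central privacy for inner products. Hadar et al. [2019] bound the information about a correlation in an interactive two-party transcript. Separations for pan-private and shuffled algorithms appear in Amin et al. [2020], Balcer et al. [2021] and Cheu and Ullman [2021]. The $k^{2/3}$ cost of uniformity testing on $k$ symbols in the first two of these papers is a discrete analogue of our pair term. Asi et al. [2026] study the limits of noisy aggregation for selection.

Two-round estimation of a quadratic functional goes back to Butucea et al. [2023] in the local model. The federated model of Cai et al. [2024] fixes one partition and trusts each site with its own records. Divisibility concerns every partition, so a procedure cannot rely on within-site pairs.

Our proof of Lemma 4 inserts messages that keep posterior covariances bounded. This device is due to Girish et al. [2023], who use it for two-party communication bounds. The inserted messages are linear tilts of the kind studied by Chen and Eldan [2022]. The additional step here is to show that they cost little privacy at every possible record value. This gives the inequality for any number of parties.

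## 3 Observation model, divisible releases, and decision criteria

Constants $c,C>0$ may depend on the model constants, on $\Lambda$ in Assumption 1, and on fixed auxiliary parameters such as $\omega$. They never depend on $n,m,\epsilon,\eta$ or the law.

### 3.1 The statistical class

The dataset $D=(Z_1,\dots,Z_n)$ consists of independent copies of $Z=(X,A,Y)\in[0,1]^d\times\{0,1\}^2$. Write $f$ for the density of $X$, and put

$$e(x)=P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a),\qquad \tau=\mu_1-\mu_0.$$

The norm $\|u\|_{H^\varsigma}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\varsigma\rceil-1$ and the Hölder constants, of exponent $\varsigma-\lceil\varsigma\rceil+1$, of the top-order derivatives.

**Definition 1 (Causal law class).** Fix $d\ge1$, $\alpha,\beta,\gamma\in(0,\infty)$ and $L\ge1$. The class $\mathcal P$ consists of the laws satisfying consistency, conditional exchangeability, and

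$$\tfrac12\le f\le\tfrac32,\qquad \tfrac14\le e\le\tfrac34,\qquad \|e\|_{H^\alpha},\ \|\mu_0\|_{H^\beta},\ \|\tau\|_{H^\gamma}\le L.$$

The target is $\theta(P)=\tau(x_0)$, where $x_0=(1/2,\dots,1/2)$.

Every observed law obeying these bounds extends to a causal law, by drawing potential outcomes conditionally independently of treatment. We therefore work with observed laws.

### 3.2 Divisible releases

A kernel $M$ is $(\epsilon,\eta)$-private if $M(D,E)\le \exp(\epsilon)M(D',E)+\eta$ for all events $E$ and all datasets differing in one record.

Partition the record indices into $m$ groups. The partition is *balanced* if the group sizes differ by at most one. A *protocol* is a sequence of public messages, of any fixed finite length, with values in standard Borel spaces. Earlier messages determine which group speaks next. Its message is a measurable function of those messages, its own records and its own private coins.

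**Definition 2 (Divisible release).** For $2\le m\le n$, a kernel $M$ belongs to $\mathcal M_m(\epsilon,\eta)$ if every balanced partition into $m$ groups admits a protocol with two properties:

- the whole transcript is $(\epsilon,\eta)$-private;
- for every dataset $D$, the last message has law $M(D,\cdot)$.

**Example 1 (Protocols that tolerate coalitions).** Let each individual hold one record. The individuals may interact through private channels, secure summation and shuffling, and they publish an output. Suppose that, for every set of $\lfloor n/m\rfloor$ individuals, the joint view of everyone else is $(\epsilon,\eta)$-private with respect to the records in that set.

The output is then in $\mathcal M_m(\epsilon,\eta)$. Given a partition, let each group announce its messages to other groups, its partial sums, and its unordered shuffler inputs. The individuals outside any one group can compute this entire transcript from their view.

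**Example 2 (Noisy gradient methods).** At each of $k$ steps, such a method uses the past to choose a map from records to a Euclidean unit ball. It samples each record independently with probability $\pi$, and observes the sampled sum plus $\mathcal N(0,\sigma^2I)$ noise. Its output is any function of these observations.

Each group can announce its part of every sum with noise variance $\sigma^2/m$. The transcript then has the usual privacy guarantee for noise level $\sigma/\sqrt m$.

For $\pi=1$ and $\epsilon\le\log(1/\eta)$, Gaussian composition gives privacy when $\sigma^2\ge Ck\log(1/\eta)/\epsilon^2$. Abadi et al. [2016, Theorem 1] give the same condition with $\pi^2k$ in place of $k$, provided $\epsilon<c\pi^2k$. Passing to replacement adjacency changes only constants at bounded $\epsilon$.

Call a sequence of methods *calibrated* if $\sigma^2\ge c\pi^2k\log n$ and either $\pi=1$ or $\pi^2k\to\infty$. The rules above prescribe this much noise for fixed $\epsilon$ and $\eta\le1/n$. For every fixed $m$, a calibrated sequence eventually lies in $\mathcal M_m(\epsilon',n^{-m})$ for some constant $\epsilon'$.

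### 3.3 Decision criteria and budgets

**Definition 3 (Risk and honest length).** Let

$$R=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E|\hat\theta-\theta(P)|,\qquad H=\inf_{\hat I}\sup_{P\in\mathcal P}\mathbb E\,\mathrm{Leb}(\hat I).$$

Both infima range over $\mathcal M_m(\epsilon,\eta)$. The second is restricted to connected intervals with coverage at least $9/10$ under every $P\in\mathcal P$.

**Assumption 1 (Budget range).** For a fixed $\Lambda\ge1$,

$$\epsilon\le\Lambda,\qquad \frac{\epsilon}{\sqrt m}\ge\frac{n^{-a_*}}{\Lambda},\qquad a_*=\begin{cases}\dfrac{d-\nu s}{2d-\nu(s-s_1)},&\nu s<d,\\[1ex]0,&\nu s\ge d.\end{cases}$$

This assumption is in force throughout. Every fixed pair $(m,\epsilon)$ satisfies it for some $\Lambda$. Since $a_*<1/2$, it gives $c\sqrt n\le N\le Cn$.

Define three scales by

$$h_*=r^{1/\gamma},\qquad \ell_*=N^{-1/d},\qquad \rho_*=(nr^\nu)^{-1/(2d)}.$$

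Substituting (1) gives

$$r\rho_*^d\sqrt{nh_*^d}=1,\qquad \ell_*^s\rho_*^{s_1}\le Cr,\qquad \rho_*^d\le CN/n,\qquad Nh_*^d\rho_*^d\ge cr^{-2}.\tag{2}$$

When $\nu s<d$, we have exactly $\ell_*^s\rho_*^{s_1}=r$. Also $\rho_*^d=(N^{\nu s}/n^d)^{1/(\nu s_1+2d)}$, so the third relation is the lower budget condition. When $\nu s\ge d$, we have $\rho_*=1$ and $N\asymp n$. The fourth relation follows from the first and third.

In particular, $\rho_*\le C$, $\ell_*/h_*\to0$, and $cn^{-1/2}\le r\le Cn^{-c}$.

## 4 A divisible release based on two-scale tables

Choose powers of two $h\asymp h_*$, $\ell\asymp\ell_*$ and $\rho\asymp\rho_*$, with $\rho\le1$, and put $\delta=\rho\ell$. For $n$ below a suitable constant, we simply estimate zero.

Let $W$ be the cube of side $h$ centered at $x_0$. Divide it into *blocks* $B$ of side $\ell$, and divide each block into *cells* $F$ of side $\delta$. On a block with center $x_B$, let $\mathbf p(x)\in\mathbb R^\kappa$ list the monomials of degree less than $\max(\alpha,\beta)$ in $(x-x_B)/\ell$. Let $\mathbf q(x)$ list the monomials of degree less than $\gamma$ in $(x-x_0)/h$. Both lists begin with $1$.

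Write $[u]_S=\mathbb E[u(Z)\mathbf 1\{X\in S\}]/\mathrm{Leb}(S)$. For $x\in F\subset B$, define

$$
\mathcal Ru(z)=\det\begin{pmatrix}[\mathbf p\mathbf p^\top]_B&[\mathbf pu]_B\\ \mathbf p(x)^\top&u(z)\end{pmatrix},
\qquad
\mathcal Cu(z)=[1]_F\,u(z)-[u]_F.
$$

Up to positive factors, $\mathcal R$ removes a blockwise polynomial fit and $\mathcal C$ removes a cell mean. Neither involves division, so both can be estimated without bias. Put

$$\psi_u(z)=\mathbf q(x_B)\,(\mathcal C\mathcal RA)(z)\,(\mathcal Ru)(z),\qquad \Gamma(u)=h^{-d}\,\mathbb E\psi_u(Z),$$

with $\psi_u=0$ off $W$. Let $\mathcal U$ consist of $Y$ and the coordinates of $A\mathbf q(X)$.

A *private sum* with replacement $\ell_1$-sensitivity $\Delta$ adds to each coordinate the sum of $m$ independent Laplace variables of scale $\Delta/\epsilon$.

**Algorithm 1 (Two-round release).**

1. Form $2\kappa+2$ disjoint folds of $n'=\lfloor n/(2\kappa+2)\rfloor$ records.
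2. From each of folds $1,\dots,2\kappa$, release a private sum containing the block totals of $\mathbf p\mathbf p^\top$ and of $\mathbf pu$ for $u\in\mathcal U$. From fold $2\kappa+1$, release one containing the cell totals of $A$ and $\mathbf p$. These sums have constant sensitivity. Divide each total by $n'$ times the volume of its set, and call the results *tables*.
3. Form $\hat\psi_u$ from the tables. For $i\le\kappa$, take row $i$ of the determinant $\mathcal RA$ from table $i$, and row $i$ of $\mathcal Ru$ from table $\kappa+i$. The estimate of $\mathcal RA$ is a blockwise linear combination of $A$ and $\mathbf p$, so $\mathcal C$ can be evaluated from table $2\kappa+1$.
4. Clip every coordinate of $\hat\psi_u$ at $\pm\rho^{-d}/r$. Release one private sum of these functions over the last fold. Divide by $n'h^d$ to obtain $\hat\Gamma(u)$ for $u\in\mathcal U$.
5. Put $\hat Q=\hat\Gamma(A\mathbf q^\top)$. If its least singular value is at least the constant $c_Q$ of Lemma 1, output the first coordinate of $\hat Q^{-1}\hat\Gamma(Y)$, clipped to $[-1,1]$. Otherwise output zero.

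**Theorem 1 (Uniform upper bounds).** Under Assumption 1, the output $\hat\theta$ of Algorithm 1 belongs to $\mathcal M_m(\epsilon,0)$ and satisfies

$$\sup_{P\in\mathcal P}\mathbb E|\hat\theta-\theta(P)|\le C_1r$$

for a constant $C_1$. The interval $\hat\theta\pm10C_1r$ has uniform coverage at least $9/10$.

When $m$ divides $n$, the release also fits Example 1. The Laplace law is infinitely divisible, so each individual can add a noise share such that any $n/m$ shares form one Laplace variable.

## 5 Optimal estimation and honest confidence intervals

The next theorem shows that further rounds and arbitrary messages do not improve the exponent of Algorithm 1.

**Theorem 2 (Matching exponents).** For every $\omega>0$ there is $m_0$, depending only on $\omega,d,\alpha,\beta,\gamma$, with the following property. Under Assumption 1, if $m\ge m_0$ and $0\le\eta\le n^{-m_0}$, then

$$cn^{-\omega}r\le R\le Cr,\qquad cn^{-\omega}r\le H\le Cr.$$

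If $\alpha,\beta\le1$, the condition $m\ge m_0$ may be replaced by $m\ge2$. If $\nu s\ge d$, then $R\asymp H\asymp r$ under Assumption 1 alone.

**Corollary 1 (Separation from a curator).** Suppose $\nu s<d$.

1. For every fixed $\epsilon>0$, a pure $\epsilon$-private curator attains maximal risk at most $C(\log n)^Cn^{-(s_1+s)/(\nu s_1+d)}$.
2. Every calibrated sequence of noisy gradient methods has maximal risk at least $n^{-(s_1+2s)/(\nu s_1+2d)-o(1)}$. This is larger by a power of $n$.
3. Take the model of [S], with $d=\gamma=1$, $\alpha=\beta=1/10$ and $L=3$. For $\eta=0$, $m\ge2$ and $\sqrt m\,n^{-1/5}\le\epsilon\le1$, both $R$ and $H$ equal $(n^3\epsilon^2/m)^{-1/13}n^{o(1)}$. The curator's order is $n^{-1/4}$ throughout this range.

Part 2 places no restriction on the architecture, the loss, the clipping rule or the postprocessing.

## 6 Discussion and limitations

At a fixed budget, a record has a partner in its cell with probability of order $\rho^d$. A curator can select those records, and pays a factor $\rho^{-d/2}$ in standard error. A divisible release pays $\rho^{-d}$. This replaces $(s,d)$ by $(2s,2d)$ in the nonprivate exponent, with $s_1$ and $\nu$ held fixed.

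With an honest majority and private channels, any finite-precision curator can be emulated [Ben-Or et al., 1988]. For $\alpha,\beta\le1$ and $\nu s<d$, the slower rate thus begins at the coalition size where that emulation ceases to be guaranteed.

### 6.1 Limitations and future work

When $\nu s<d$, the lower bound loses a factor $n^\omega$. It determines the exponent but not the exact order.

If also $\max(\alpha,\beta)>1$, our $m_0$ grows as $\omega$ decreases. The exponent is then sharp for $m\to\infty$, and the lower bound holds without exponent loss for calibrated gradient methods. We do not determine the exponent for a fixed small $m$.

Budgets below the range of Assumption 1 are not resolved. In particular, the theorems do not cover the local model $m=n$.

Privacy here is information-theoretic, so computationally secure emulation of a curator lies outside the class. Algorithm 1 uses known smoothness and exact real arithmetic.

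# Appendices

## A Upper-bound ingredients

Let $\mathbf q^\top\vartheta$ be the Taylor polynomial of $\tau$ at $x_0$. Then $|\vartheta|\le C$, and its first coordinate is $\theta(P)$. Put $Q=\Gamma(A\mathbf q^\top)$.

**Lemma 1 (Population equation).** Uniformly over $\mathcal P$,

$$|\Gamma(Y)-Q\vartheta|\le C(h^\gamma+\ell^s\rho^{s_1}).$$

For large $n$, the least singular value of $Q$ is at least a constant $2c_Q>0$.

*Proof.* By the density bounds, $G_B=[\mathbf p\mathbf p^\top]_B$ has eigenvalues in $[c,C]$. Let $u_B=\mathbf p^\top G_B^{-1}[\mathbf pu]_B$. The Schur complement formula gives $\mathcal Ru=\det(G_B)(u-u_B)$, so

$$
\Gamma(u)=h^{-d}\sum_B\sum_{F\subset B}\mathbf q(x_B)\det(G_B)^2\,[1]_F\,P(X\in F)\,\operatorname{Cov}(A-e_B,\,u-u_B\mid X\in F).\tag{3}
$$

In particular, $|\Gamma(u)|\le C\sup_W|u|$. Write

$$Y-A\mathbf q^\top\vartheta=(Y-\mu_0-A\tau)+A(\tau-\mathbf q^\top\vartheta)+\mu_0.$$

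The first term contributes zero to $\Gamma$, because it has mean zero given $(X,A)$. The second contributes $O(h^\gamma)$.

For the third, let $v$ be the Taylor remainder of $e$ at $x_B$. It is $O(\ell^\alpha)$ on $B$, and its oscillation on a cell is $O(\ell^\alpha\rho^{\min(\alpha,1)})$. The polynomial $v_B$ has coefficients $O(\ell^\alpha)$, so its oscillation on a cell is $O(\ell^\alpha\rho)$. Hence $e-e_B=v-v_B$ obeys the same bounds as $v$. The analogous bounds hold for $\mu_0$. Each covariance in $\Gamma(\mu_0)$ is therefore $O(\ell^s\rho^{s_1})$.

For $u=A\mathbf q^\top$, the covariance in (3) is $\mathbb E[e(1-e)\mathbf q^\top\mid X\in F]+O(\ell^\alpha)$. Thus

$$Q=h^{-d}\int_W w\,\mathbf q\mathbf q^\top\,dx+O(\ell/h+\ell^\alpha)$$

for a function $w\ge c$. This proves the second claim. ∎

**Lemma 2 (Stochastic error).** For $u\in\mathcal U$, $\ \mathbb E\min\{1,|\hat\Gamma(u)-\Gamma(u)|\}\le Cr$.

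*Proof.* We treat one coordinate at a time.

1. *Moments and clipping.* The tables are independent and unbiased, and $\hat\psi_u(z)$ is linear in each. Hence $\mathbb E\hat\psi_u(z)=\psi_u(z)$.

   For fixed $p$, a table entry on a set of volume $v$ has $L_p$ norm at most $C(nv+1+\sqrt m/\epsilon)/(nv)$. This is at most $C$ for blocks and $C\rho^{-d}$ for cells. Thus $\|\hat\psi_u(z)\|_p\le C\rho^{-d}$.

   By Markov's inequality, clipping changes some summand with probability at most $Cnr^p$. This is at most $Cr$ for large fixed $p$, so we may ignore clipping.

2. *The last fold.* By (2), the expected variance of $\hat\Gamma(u)$ given the tables is at most
$$\frac{C\rho^{-2d}}{nh^d}+C\Big(\frac{\rho^{-d}}{rNh^d}\Big)^2\le Cr^2.$$

3. *The tables.* A linear statistic of one table, with fixed coefficient vector $w$, has variance at most $C\{(nv)^{-1}+(Nv)^{-2}\}|w|^2$. This is at most $C|w|^2$ for blocks and $C\rho^{-2d}|w|^2$ for cells.

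   View $\int\hat\psi_u\,dP$ as a linear statistic of one table at a time. For the cell table, it has $O((h/\delta)^d)$ coefficients, each of second moment $O(\delta^{2d})$. Its expected conditional variance is $O(\rho^{-d}h^d\ell^d)$.

   For a block table, it has $O((h/\ell)^d)$ coefficients. Each is a bounded number of products of other block entries with a linear statistic of the cell table. That statistic has $O(\rho^{-d})$ deterministic coefficients of size $O(\delta^d)$, so its second moment is $O(\rho^{-d}\ell^{2d})$. The expected conditional variance is again $O(\rho^{-d}h^d\ell^d)$.

   The Efron–Stein inequality over the $2\kappa+1$ tables now gives
$$\operatorname{Var}\Big(h^{-d}\int\hat\psi_u\,dP\Big)\le\frac{C}{Nh^d\rho^d}\le Cr^2.$$

Steps 1–3 prove the lemma. ∎

## B What a private transcript reveals about a U-statistic

In this appendix the records are independent with an arbitrary common law $P$, and $n$ is large. Let $\mathcal F_t$ be generated by the first $t$ messages of a protocol. We use the following product property.

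> **(F)** Given $\mathcal F_t$, the records and coins of different groups are independent. A message changes only the conditional law of the speaker's records and coins.

It follows by induction, because conditioning a product law on a function of one factor changes only that factor.

### B.1 Posterior means

For a set $J$ of indices and a bounded function $\varphi$, define the martingale

$$S_{J,t}(\varphi)=\mathbb E\Big[\sum_{i\in J}\{\varphi(Z_i)-P\varphi\}\,\Big|\,\mathcal F_t\Big].$$

Omitting $t$ denotes the terminal value. Write $\langle\!\langle S\rangle\!\rangle$ for the sum of squared increments of a martingale. Burkholder's inequality states that, for $p\ge2$ and $S_0=0$, the $L_p$ norms of the terminal value and of $\langle\!\langle S\rangle\!\rangle^{1/2}$ are comparable, with constants depending only on $p$.

Put $|\varphi|_b=P|\varphi|+n^{-b}\sup|\varphi|$.

**Lemma 3 (Posterior means).** Fix $b\ge1$ and $p\ge2$. Suppose the transcript of a protocol for a balanced partition is $(2\epsilon,n^{-p(b+1)-1})$-private. For every group $I$ and every union $J$ of groups,

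$$\big\|\langle\!\langle S_I(\varphi)\rangle\!\rangle^{1/2}\big\|_p\le C|I|\,\epsilon\,|\varphi|_b,\qquad \|S_J(\varphi)\|_p\le CN|\varphi|_b.$$

*Proof.* Let $T$ be the transcript and $\eta'=n^{-p(b+1)-1}$. Suppose first that $\varphi\ge0$ and $P\varphi>0$.

The variable $\mathcal L=\mathbb E[\varphi(Z_i)\mid T]/P\varphi$ is the likelihood ratio of $T$ when record $i$ is instead drawn from $\varphi P/P\varphi$. The two transcript laws satisfy the privacy inequality in both directions. Apply it to the events $\{\mathcal L>\exp(4\epsilon)\}$ and $\{\mathcal L<\exp(-4\epsilon)\}$. Each has probability at most $C\eta'/\epsilon$, and elsewhere $|\mathcal L-1|\le C\epsilon$. Therefore

$$\|\mathbb E[\varphi(Z_i)\mid T]-P\varphi\|_p\le C\epsilon P\varphi+C(\eta'/\epsilon)^{1/p}\sup\varphi\le C\epsilon|\varphi|_b.$$

Taking positive and negative parts removes the sign condition. Summing over $i\in I$ and using Burkholder's inequality gives the first claim.

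By (F), only one group's martingale moves at each step. So $\langle\!\langle S_J\rangle\!\rangle=\sum_{I\subset J}\langle\!\langle S_I\rangle\!\rangle$, whose $L_{p/2}$ norm is at most $Cm(n\epsilon/m)^2|\varphi|_b^2=CN^2|\varphi|_b^2$. Burkholder's inequality gives the second claim. ∎

### B.2 The transcript inequality

For a kernel $K$ of $k$ records, let $\mathbb U(K)$ be its sum over ordered tuples of distinct indices. Call $K$ *degenerate* if it integrates to zero in each argument. Define

$$\|K\|_*=\max_{l\le k}\Big\|\int|K(z_1,\dots,z_k)|\prod_{i\ne l}P(dz_i)\Big\|_{L_2(P)}.$$

**Lemma 4 (Transcript inequality).** Fix $k\ge2$, $b\ge1$ and $\omega>0$. There is $b'$, depending only on these, such that the following holds. Let $m\ge k$, $\eta\le n^{-b'}$ and $M\in\mathcal M_m(\epsilon,\eta)$. Put $\Phi(D)=M(D,E)$ for any event $E$.

(a) If $\varphi$ is bounded and $P\varphi=0$, then

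$$|\mathbb E[\Phi\,\mathbb U(\varphi^{\otimes k})]|\le C(N|\varphi|_b)^k.$$

(b) Let $\mathcal A$ be a finite partition of the record space into atoms of mass at least $n^{-b}$. If $K$ is degenerate and constant on products of atoms, then

$$|\mathbb E[\Phi\,\mathbb U(K)]|\le Cn^{(1+\omega)/2}N^{k-1}\|K\|_*+Cn^{-1}\sup|K|.$$

*Proof.* Choose $p\ge2k$ with $\omega p/2\ge b+k+2$, and put $b'=p(b+1)+2$.

1. *One record from each party.* Merge the groups of a balanced partition into parties $J_1,\dots,J_k$, each containing at least $\lfloor m/k\rfloor$ groups. Then $|J_l|\ge n/(4k)$. Let $\mathbb W$ be the sum of the kernel over $J_1\times\dots\times J_k$.

   The average of $\mathbb W$ over all relabelings of the records is $\mathbb U$ times a factor at least $(4k)^{-k}$. Each relabeled partition has a private protocol that produces $M$. It therefore suffices to bound $\mathbb E|\mathbb E(\mathbb W\mid T)|$, where $T$ is the transcript of such a protocol, possibly with additional messages.

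   In case (a), property (F) gives $\mathbb E(\mathbb W\mid T)=\prod_lS_{J_l}(\varphi)$. Hölder's inequality and Lemma 3 prove (a).

2. *Cleaning.* For (b), work with functions on $\mathcal A$ and the inner product of $L_2(P)$. Put $S_{J,t}(z)=S_{J,t}(\mathbf 1_z/P(z))$, so that $S_{J,t}(\varphi)=\langle S_{J,t},\varphi\rangle$. Define the covariance operator $\Sigma_{J,t}$ by
$$\langle\varphi,\Sigma_{J,t}\varphi\rangle=\operatorname{Var}\Big(\sum_{i\in J}\varphi(Z_i)\,\Big|\,\mathcal F_t\Big).$$
   Call a group $I$ *clean* if $\|\Sigma_{I,t}\|\le n^\omega|I|$. Initially all groups are clean.

   After each original message, its speaker $I$ repeats the following step until it is clean. It takes a measurably chosen top eigenfunction $\varphi$ of $\Sigma_{I,t}$, with eigenvalue $\lambda>n^\omega|I|$. The function is scaled so that $\sup|\varphi|=\epsilon n^{-\omega/2}/(4n)$. Using fresh coins, the group announces a sign $\varsigma\in\{-1,1\}$ with mean
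$$\psi(D)=\sum_{i\in I}\varphi(Z_i)-\mathbb E\Big[\sum_{i\in I}\varphi(Z_i)\,\Big|\,\mathcal F_t\Big].$$
   For large $n$, $|\psi|\le1/2$. Given $\mathcal F_t$ the sign is fair, and Bayes' formula gives
$$S_{I,t+1}-S_{I,t}=\varsigma\,\Sigma_{I,t}\varphi=\varsigma\lambda\varphi.\tag{4}$$

   At each such step, charge $\varphi(z)^2$ to an account $(I,z)$ for every atom $z$. If an account reaches $\epsilon^2n^{-\omega}$, declare *failure* and stop all cleaning. The original protocol continues in any case and ignores the signs.

   Every account stays below $2\epsilon^2n^{-\omega}$. Each sign charges a fixed positive amount to some account, so the number of signs is bounded. After padding with empty messages, we again have a protocol.

3. *Cleaning is private.* Fix the original transcript and two datasets that differ in one record of group $I$, with atoms $z$ and $z'$. Given the past, the means of a sign from $I$ differ by $\Delta_t=|\varphi(z)-\varphi(z')|$. Signs from other groups have equal conditional laws. The accounts ensure $\sum_t\Delta_t^2\le8\epsilon^2n^{-\omega}$.

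   Since $|\psi|\le1/2$, each log-likelihood increment has size at most $2\Delta_t$ and conditional mean at most $2\Delta_t^2$. Apply Hoeffding's lemma conditionally at each step. For large $n$, the total log-likelihood ratio exceeds $\epsilon$ with probability at most $\exp(-n^\omega/256)$.

   The enlarged transcript can be generated by drawing the original transcript first and the signs afterwards. By composition, it is $(2\epsilon,n^{-p(b+1)-1})$-private, so Lemma 3 applies to it.

4. *Failure is rare.* If account $(I,z)$ causes failure, then (4) gives
$$\langle\!\langle S_I(z)\rangle\!\rangle\ge n^{\omega}|I|^2\epsilon^2.$$
   Since $|\mathbf 1_z/P(z)|_b\le2$, Lemma 3 bounds the probability of this event by $Cn^{-\omega p/2}$. There are at most $n^{b+1}$ accounts. Thus
$$\Pr(\text{failure})\le Cn^{-k-1}.\tag{5}$$

5. *Variance before failure.* By (F) and degeneracy,
$$X_t:=\mathbb E(\mathbb W\mid\mathcal F_t)=\langle K,S_{J_1,t}\otimes\dots\otimes S_{J_k,t}\rangle.$$
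   Let $t_*$ be the failure time, or the final time if there is no failure.

   Fix $l$ and write $X_t=\langle w_t,S_{J_l,t}\rangle$, where $w_t$ is the contraction of $K$ with the other $k-1$ factors. Only one factor moves at a time, so $w_t$ is a martingale, and $w_0=0$. Consider the nonnegative potential $\mathcal V_t=\langle w_t,\Sigma_{J_l,t}w_t\rangle$.

   If the speaker is in $J_l$, then $w_t$ does not move. The law of total variance gives
$$\mathbb E(\mathcal V_{t+1}-\mathcal V_t\mid\mathcal F_t)=-\mathbb E\{(X_{t+1}-X_t)^2\mid\mathcal F_t\}.$$
   If the speaker is outside $J_l$ and $t<t_*$, every group in $J_l$ is clean. By (F), $\Sigma_{J_l,t}$ is the sum of their operators. It does not move and has norm at most $n^{1+\omega}$, so
$$\mathbb E(\mathcal V_{t+1}-\mathcal V_t\mid\mathcal F_t)\le n^{1+\omega}\,\mathbb E(\|w_{t+1}-w_t\|^2\mid\mathcal F_t).$$
   Sum over $t<t_*$ and use $\mathcal V_0=0\le\mathcal V_{t_*}$. With $w$ the terminal value of $w_t$,
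$$\mathbb E\sum_{t<t_*:\ J_l\text{ speaks}}(X_{t+1}-X_t)^2\le n^{1+\omega}\,\mathbb E\|w\|^2\le Cn^{1+\omega}N^{2(k-1)}\|K\|_*^2.$$
   The last step uses Minkowski's and Hölder's inequalities, with $\|S_{J_i}(z)\|_p\le CN$ from Lemma 3.

   Summing over $l$ gives the same bound for $\mathbb EX_{t_*}^2$. The terminal value of $X_t$ equals $X_{t_*}$ unless failure occurs, and it is always bounded by $n^k\sup|K|$. Together with (5), this proves (b). ∎

## C Lower-bound experiments

### C.1 Local perturbations

Let $\ell\le h\le1/16$ and $\rho=2^{-\iota_*}\le1$ be powers of two. Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)^2=1$. Necessarily $\phi(0)=1$. Put

$$\bar\phi(x)=\phi\Big(\frac{x-x_0}{h}\Big),\qquad \phi_j(x)=\bar\phi(x)\,\phi\Big(\frac{x-x_0}{\ell}-j\Big),\qquad B_j=x_0+\ell\big(j+[-1,1)^d\big).$$

Keep only those $j$ with $\phi_j\not\equiv0$. Then $\sum_j\phi_j^2=\bar\phi^2$. The *patches* $B_j$ lie within sup-distance $3h$ of $x_0$, and each point lies in at most $2^d$ of them.

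Let $\zeta_0$ be smooth and radially nonincreasing, equal to one for $|v|\le2\sqrt d$ and zero for $|v|\ge4\sqrt d$. Put $\zeta(v)=\zeta_0(v)-\zeta_0(2v)$. For points $x_1,\dots,x_k\in B_j$ and $i\in S\subset\{1,\dots,k\}$, define

$$\chi_{i,S}=\sum_{\substack{\iota_l\ge0,\ l\in S\setminus\{i\}\\ \sum_l\iota_l\le\iota_*}}\ \prod_{l\in S\setminus\{i\}}\zeta\Big(\frac{2^{\iota_l}(x_i-x_l)}{\ell}\Big),$$

where the $\iota_l$ are integers. This smooth cutoff indicates that $x_i$ is well separated from the other points of $S$. It equals one when $S=\{i\}$. Where it is nonzero, $|x_i-x_l|_\infty\ge\rho\ell$ for all $l\in S\setminus\{i\}$.

For distinct points, $1-\chi_{i,S}$ is the same sum taken over $\sum_l\iota_l>\iota_*$. Fix any one of the $k$ points and integrate over the others, treating $x_i$ last if it is not the fixed point. Each term has integral $O(\ell^{d(k-1)}2^{-d\sum\iota_l})$. Therefore

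$$\int_{B_j^{k-1}}|1-\chi_{i,S}|\le C\ell^{d(k-1)}\rho^d(1+\iota_*)^k.\tag{6}$$

Fix $c_0>0$. A *perturbation* of patch $j$ is a triple $\xi=(g,a,b)$ of functions vanishing off $B_j$, with $\sup|g|$, $\|a\|_{H^\alpha}$ and $\|b\|_{H^\beta}$ at most $c_0$.

**Lemma 5 (Signed perturbation measure).** For fixed $k_0$, there is a signed measure $\sigma_j$ on perturbations of patch $j$ with total variation

$$\|\sigma_j\|\le C\ell^{-s}\rho^{-s_1}(1+\iota_*)^{k_0}$$

and the following property. For $0\le k\le k_0$, all $x_1,\dots,x_k\in B_j$ and all real $u_i,v_i$,

$$\int\prod_{i=1}^k\{1+g(x_i)\}\{1+u_ia(x_i)\}\{1+v_ib(x_i)\}\,d\sigma_j=\sum_{i=1}^ku_iv_i\,\phi_j(x_i)^2\chi_{i,\{1,\dots,k\}}.\tag{7}$$

*Proof.* Use the coordinates $y=(x-x_0)/\ell-j\in[-1,1)^d$. Fix $1\le k\le k_0$ and write $\chi_i=\chi_{i,\{1,\dots,k\}}$.

1. *Interpolation.* For $\varsigma\in\{\alpha,\beta\}$, put
$$
\mathcal I_i^\varsigma(y)=\begin{cases}\phi((y-y_i)/\rho),&\varsigma\le1,\\[0.5ex] \displaystyle\prod_{l\ne i}\Big(1+\frac{\langle y-y_i,\,y_i-y_l\rangle}{|y_i-y_l|^2}\Big),&\varsigma>1.\end{cases}
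$$
   Where $\chi_i\ne0$, this function is one at $y_i$ and zero at every other $y_l$. Define
$$G_k(y_1,\dots,y_k;y,y')=\sum_i\chi_i\,\mathcal I_i^\alpha(y)\,\mathcal I_i^\beta(y'),$$
   omitting terms with $\chi_i=0$. It is symmetric in $y_1,\dots,y_k$, and
$$G_k(y_1,\dots,y_k;y_i,y_{i'})=\chi_i\mathbf 1\{i=i'\}.\tag{8}$$

2. *Separation of variables.* We claim that
$$G_k=\int\prod_{l=1}^kg_l(y_l)\,\psi(y)\,\psi'(y')\,d\varpi,\qquad \|\varpi\|\le C\rho^{-s_1}(1+\iota_*)^k,\tag{9}$$
   for a signed measure $\varpi$ on real functions with $\sup|g_l|$, $\|\psi\|_{H^\alpha}$ and $\|\psi'\|_{H^\beta}$ at most one.

   Let $\varkappa$ count the members of the pair $(\alpha,\beta)$ that exceed one. Fix $i$ and a tuple $(\iota_l)$ in the sum defining $\chi_i$, and expand the polynomial factors. Each resulting term contains, for every $l\ne i$, a function of $v=y_i-y_l$. That function is $\zeta(2^{\iota_l}v)$ times at most $\varkappa$ coordinates of $v/|v|^2$.

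   By scaling, its Fourier transform has $L_1$ norm at most $C2^{\varkappa\iota_l}$. Fourier inversion separates $y_i$ from the $y_l$ at total cost at most $C\rho^{-\varkappa}$. The remaining monomials in $y-y_i$ and $y'-y_i$ separate at constant cost.

   For $\varsigma\le1$, Fourier inversion separates the factor $\phi((y-y_i)/\rho)$ at cost at most $C\int|\hat\phi(w)|(1+|w|/\rho)^\varsigma dw\le C\rho^{-\varsigma}$. The costs multiply to $C\rho^{-s_1}$. There are at most $(1+\iota_*)^k$ tuples. Taking real and imaginary parts proves (9).

3. *Polarization.* Let $\varepsilon_1,\dots,\varepsilon_k$ be independent fair signs and $\bar g=k^{-1}\sum_l\varepsilon_lg_l$. The symmetrization of $\prod_lg_l(y_l)$ equals
$$\frac{k^k}{k!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\prod_l\bar g(y_l)\Big].$$
   Since $G_k$ is symmetric, we may take $g_1=\dots=g_k=\bar g$ in (9), at constant cost.

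4. *Coefficient extraction.* For a small constant $c$ and $\lambda_1,\dots,\lambda_4\in[-1,1]$, define on $B_j$
$$1+g=(1+c\lambda_1)(1+c\lambda_2\bar g),\qquad a=c\lambda_3\ell^\alpha\phi_j\psi,\qquad b=c\lambda_4\ell^\beta\phi_j\psi'.$$
   This is a perturbation, because $\ell\le h$. Vandermonde inversion gives finitely supported signed measures for the four scalars, of bounded total variation, such that for $0\le i\le k_0$,
$$\int(1+c\lambda_1)^i=\int(c\lambda_2)^i=\mathbf 1\{i=k\},\qquad \int(c\lambda_3)^i=\int(c\lambda_4)^i=\mathbf 1\{i=1\}.$$
   Multiply their product by $\ell^{-s}\varpi$, and integrate the left side of (7) at $k'\le k_0$ points.

   The $\lambda_1$ integral vanishes unless $k'=k$. The $\lambda_2$ integral then extracts $\prod_l\bar g(y_l)$. The last two integrals extract the terms linear in $a$ and in $b$. What remains is
$$\sum_{i,i'}u_iv_{i'}\phi_j(x_i)\phi_j(x_{i'})\,G_k(y_1,\dots,y_k;y_i,y_{i'}),$$
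   which by (8) is the right side of (7). Summing these measures over $k=1,\dots,k_0$ gives $\sigma_j$. ∎

### C.2 Testing priors

**Lemma 6 (Indistinguishable priors).** Suppose $\nu s<d$, fix $0<\omega<1$, and put $t=rn^{-(s+3)\omega}$. There is $m_0$, depending only on $\omega,d,\alpha,\beta,\gamma$, such that the following holds for large $n$ when $m\ge m_0$ and $\eta\le n^{-m_0}$.

There are two priors on $\mathcal P$, with targets $0$ and $t$, under which the output laws of every $M\in\mathcal M_m(\epsilon,\eta)$ are within total variation distance $1/4$. If $\alpha,\beta\le1$, the condition $m\ge m_0$ may be replaced by $m\ge2$.

*Proof.* Fix an event $E$, and put $\Phi(D)=M(D,E)$ and $\Psi(P)=\mathbb E_{P^{\otimes n}}\Phi$. All bounds below are uniform in $M$ and $E$.

1. *Scales.* Choose powers of two $h\asymp h_*$, $\rho\asymp\rho_*$ and $\ell\asymp\ell_*n^{-\omega}$, with $\rho\le1$. Fix integers $k_0>2/\omega$ and $k_1>4d/\omega$. By (2), $\rho\ge cn^{-1/2}$ and $\ell\ge cn^{-2}$, so there are at most $Cn^{2d}$ patches. For large $n$, Lemma 5 and (2) give
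$$t\|\sigma_j\|\le n^{-\omega},\qquad N\ell^d\le Cn^{-d\omega},\qquad t\rho^d\sqrt{nh^d}\le Cn^{-3\omega}.\tag{10}$$
   Also $t=o(h^\gamma)$ and $t=o(\ell^s)=o(h^\beta)$.

2. *Laws.* Put $U=2A-1$, $V=2Y-1$ and $\Omega=[1/4,3/4)^d$. For a finite collection $\mathcal X$ of perturbations and $\lambda\in[0,1]$, define a density on $x\in\Omega$ by
$$\frac14\prod_{\xi\in\mathcal X}(1+g)(1+Ua)\cdot\Big\{1+V\Big(\sum_{\xi\in\mathcal X}b+\lambda t\bar\phi^2U\Big)\Big\}.\tag{11}$$
   Outside $\Omega$, use the constant that makes the total mass one. Call this law $P_{\mathcal X,\lambda}$. Its regressions are
$$\tau=\lambda t\bar\phi^2,\qquad \mu_0=\tfrac12\Big(1+\sum b-\lambda t\bar\phi^2\Big),\qquad e=\frac{\prod(1+a)}{\prod(1+a)+\prod(1-a)}.$$
   Thus its target is $\lambda t$.

   Call $\mathcal X$ *regular* if no patch has more than $k_1$ perturbations. Then at most $2^{d+1}k_1$ perturbations affect any given pair of points. For small $c_0$, the overlap and Hölder conditions hold, and $|f-1|\le1/2$ on $\Omega$. The same density bound holds outside $\Omega$, because $\mathrm{Leb}(\Omega)\le1/2$. Hence $P_{\mathcal X,\lambda}\in\mathcal P$, and its record density lies in $[c,C]$.

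   Given $P=P_{\mathcal X,\lambda}$, let $\tilde V$ be $V$ divided by the expression in braces in (11). On $\Omega$, adding a perturbation $\xi$ multiplies the density by
$$\mathcal E_\xi=(1+g)(1+Ua)(1+\tilde Vb),$$
   and the score for $\lambda$ is $t\bar\phi^2U\tilde V$. To account for normalization, put
$$\varphi^\circ=\varphi-\mathbf 1_{\Omega^c}\,P\varphi/P(\Omega^c).$$
   Adding $\xi$ then multiplies the whole density by $1+(\mathcal E_\xi-1)^\circ$, and the full score is $t(\bar\phi^2U\tilde V)^\circ$. For a kernel, $K^\circ$ denotes this operation in every argument.

3. *A bound for kernels.* Let $K$ be bounded by a constant and have order $2\le k\le k_0$, with $k\le m$. Suppose that, for fixed marks, it is Hölder of order $\min(\beta,1)$ with constant $n^3$ on products of dyadic cubes of side $\ell$. We claim that
$$|\mathbb E_P[\Phi\,\mathbb U(K^\circ)]|\le Cn^{(1+\omega)/2}N^{k-1}\|K\|_*+C/n.\tag{12}$$

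   The kernel $K^\circ$ is degenerate. The subtracted operator is positive, with $L_1$ norm one and $L_2$ norm at most two, so $\|K^\circ\|_*\le C\|K\|_*$.

   Partition the record space by the marks and by dyadic cubes whose side is comparable to a sufficiently high fixed power of $1/n$. Replace $K^\circ$ by its conditional expectation on products of atoms. The uniform error is $O(n^{-k-1})$, degeneracy is preserved, and $\|\cdot\|_*$ does not increase. Lemma 4(b) gives (12).

   We take $m_0$ at least $k_0$ and at least every exponent $b'$ used in this proof. These do not depend on $\Lambda$ or $L$.

4. *A path of priors.* Let $\mathcal X_\lambda$ be a Poisson process with the nonnegative finite intensity $t\sum_j(|\sigma_j|-\lambda\sigma_j)$. Define
$$\mathcal H(\lambda)=\mathbb E\big[\Psi(P_{\mathcal X_\lambda,\lambda})\,\mathbf 1\{\mathcal X_\lambda\text{ is regular}\}\big].$$
   Differentiate the Poisson series termwise. The derivative has a term from the explicit dependence on $\lambda$, and a term that integrates the effect of one added point against $-t\sum_j\sigma_j$. Thus $\mathcal H'(\lambda)=\mathbb E\,\mathcal G$, where $|\mathcal G|\le Cn^{2d}$.

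   By (10), some patch has at least $k_1$ perturbations with probability at most $Cn^{2d-\omega k_1}$. That event contributes $o(1)$. Off that event, write $P=P_{\mathcal X,\lambda}$ and $P^\xi=P_{\mathcal X+\xi,\lambda}$. Then
$$\mathcal G=t\,\mathbb E_P[\Phi\,\mathbb U((\bar\phi^2U\tilde V)^\circ)]-t\sum_j\int\{\Psi(P^\xi)-\Psi(P)\}\,\sigma_j(d\xi).\tag{13}$$

5. *Expansion.* Along the segment from $P$ to $P^\xi$, the function $\Psi$ is a polynomial. Its $k$th derivative at a point $P'$ of the segment is $\mathbb E_{P'}[\Phi\,\mathbb U(\varphi^{\otimes k})]$, where $\varphi=d(P^\xi-P)/dP'$. Here $\sup|\varphi|\le C$ and $P'|\varphi|\le C\ell^d$. Taylor's theorem and Lemma 4(a), with $b=2d$, give
$$\Psi(P^\xi)-\Psi(P)=\sum_{k=1}^{k_0-1}\frac1{k!}\,\mathbb E_P\big[\Phi\,\mathbb U\big(\{(\mathcal E_\xi-1)^\circ\}^{\otimes k}\big)\big]+O\big((N\ell^d)^{k_0}\big).$$
   By (10), the remainders contribute at most $Cn^{2d-d\omega k_0}=o(1)$ to (13).

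   Put $K_k=\sum_j\int(\mathcal E_\xi-1)^{\otimes k}d\sigma_j$. Expand the product and apply (7) with $u_i=U_i$ and $v_i=\tilde V_i$:
$$K_k=\sum_j\mathbf 1\{x_1,\dots,x_k\in B_j\}\sum_{i=1}^kU_i\tilde V_i\,\phi_j(x_i)^2\sum_{S\ni i}(-1)^{k-|S|}\chi_{i,S}.$$
   In particular $K_1=\bar\phi^2U\tilde V$, which cancels the first term of (13).

   For $k\ge2$, we have $\sum_{S\ni i}(-1)^{k-|S|}=0$, so $\chi_{i,S}$ may be replaced by $\chi_{i,S}-1$. Then (6) gives
$$\|K_k\|_*\le Ch^{d/2}\ell^{d(k-1)}\rho^d(\log n)^k.$$
   Each $\chi_{i,S}$ is Lipschitz with constant $C(\log n)^k/(\rho\ell)$, and $\tilde V$ has bounded Hölder norm of order $\min(\beta,1)$. Thus (12) applies. By (10), each order contributes to (13) at most
$$Ctn^{\omega/2}(N\ell^d)^{k-1}\rho^d\sqrt{nh^d}\,(\log n)^k+C/n=o(1).$$

   Therefore $|\mathcal H(1)-\mathcal H(0)|=o(1)$. Conditioning the endpoint priors on regularity changes probabilities by $o(1)$. This proves the general claim.

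6. *Two groups suffice when $\alpha,\beta\le1$.* Now $s=s_1$. Take instead a power of two $\ell\asymp\ell_*\rho_*$, so that $\ell^s\asymp r$ and $N\ell^d\asymp\rho_*^d$. Replace (11) by
$$\tfrac14\exp\Big(U\sum_ja_j\phi_j\Big)\Big\{1+V\Big(\sum_jb_j\phi_j+\lambda t\bar\phi^2U\Big)\Big\}.$$
   This law is in $\mathcal P$, with target $\lambda t$, whenever all $|a_j|\le c\ell^\alpha$ and $|b_j|\le c\ell^\beta$.

   Let the pairs $(a_j,b_j)$ be independent centered Gaussians, with standard deviations $\ell^\alpha n^{-\omega}$ and $\ell^\beta n^{-\omega}$ and covariance $-\lambda t$. Multiply $\Psi$ by a smooth product cutoff supported on the admissible box and equal to one on the half-size box. Call the product $\tilde\Psi$. Gaussian integration by parts gives
$$\frac{d}{d\lambda}\mathbb E\tilde\Psi=\mathbb E\Big[\partial_\lambda\tilde\Psi-t\sum_j\partial_{a_j}\partial_{b_j}\tilde\Psi\Big].$$
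   The integrand is bounded by a power of $n$, and the complement of the half-size box has probability at most $Cn^{2d}\exp(-cn^{2\omega})$.

   Inside that box, the one-record terms cancel because $\sum_j\phi_j^2=\bar\phi^2$. The integrand equals $-t\,\mathbb E_P[\Phi\,\mathbb U(K^\circ)]$, where
$$K(z_1,z_2)=\sum_j\phi_j(x_1)\phi_j(x_2)U_1\tilde V_2,\qquad \|K\|_*\le Ch^{d/2}\ell^d.$$
   Bound (12) with $k=2$ needs only $m\ge2$. It gives $Ctn^{\omega/2}\rho_*^d\sqrt{nh^d}+C/n=o(1)$. Conditioning on the admissible box completes the proof. ∎

## D Proofs of the main results

**Proof of Theorem 1.** Given a balanced partition, let each group announce its part of every private sum together with one of the $m$ Laplace vectors. Given the earlier messages, each record affects only one announcement, and that announcement is $\epsilon$-private. Hence $\hat\theta\in\mathcal M_m(\epsilon,0)$.

If $\|\hat Q-Q\|\le c_Q$, Lemma 1 shows that the error is at most $c_Q^{-1}|\hat\Gamma(Y)-\hat Q\vartheta|$. The error is always at most two. In both cases,

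$$|\hat\theta-\theta(P)|\le C|\Gamma(Y)-Q\vartheta|+C\sum_{u\in\mathcal U}\min\{1,|\hat\Gamma(u)-\Gamma(u)|\}.$$

Lemmas 1 and 2, with (2), bound the expectation by $C_1r$. Bounded $n$ is covered by enlarging $C_1$. Markov's inequality gives the coverage claim. ∎

**Proof of Theorem 2.** Theorem 1 gives the upper bounds.

Suppose two priors have targets $0$ and $t$, and their output laws are within total variation distance $1/4$. Integrating $|x|+|x-t|\ge t$ against the common part of the output laws shows that the maximal risk is at least $3t/8$.

Under the first prior, an honest interval contains $0$ with probability at least $9/10$, and contains $t$ with probability at least $9/10-1/4$. It contains both with probability at least $11/20$. Its expected length is therefore at least $11t/20$.

For $\nu s<d$ and large $n$, we may assume $\omega<1$ and apply Lemma 6 with $\omega/(s+3)$ in place of $\omega$.

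For the remaining cases, take $f=1$, $e=\mu_0=1/2$ and $\tau\in\{0,t\bar\phi^2\}$, with $h=n^{-1/(\nu\gamma)}/16$ and $t=cn^{-1/\nu}$. Both laws are in $\mathcal P$. The Kullback–Leibler divergence of the samples is at most $Cnt^2h^d\le1/8$ for small $c$. Pinsker's inequality gives total variation at most $1/4$, even without privacy. This proves the case $\nu s\ge d$, and covers bounded $n$ after decreasing the constant. ∎

**Proof of Corollary 1.** For part 1, we use subsample and aggregate [Nissim et al., 2007]. Split the data into $k=\lceil C\log n\rceil$ parts. On each part, run the estimator of Hou and Li [2026, Theorem 3.1], whose maximal absolute risk over $\mathcal P$ is at most

$$v=C(n/k)^{-(s_1+s)/(\nu s_1+d)}.$$

Clip the estimates and round them to a grid of mesh $1/n$ in $[-1,1]$. By Markov's and Hoeffding's inequalities, with probability $1-O(1/n)$ at least three quarters of them lie within $10v+1/n$ of the target.

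Score a grid point by the smaller of the numbers of estimates weakly above it and weakly below it. This score has sensitivity one. It is at least $k/2$ at a median, and at most $k/4$ outside the stated neighborhood. The $\epsilon$-private exponential mechanism therefore selects a point inside that neighborhood, except with probability $O(n\exp(-\epsilon k/8))=O(1/n)$.

For part 2, fix $\omega$ and take $m=m_0$ in Example 2. Theorem 2 applies with a constant $\Lambda$, on which $m_0$ does not depend. Then let $\omega$ decrease to zero. The inequality

$$\frac{s_1+2s}{\nu s_1+2d}<\frac{s_1+s}{\nu s_1+d}$$

is equivalent to $\nu s<d$.

For part 3, substitute $s=s_1=1/5$ and $\nu=3$, which give $a_*=1/5$, and apply Theorem 2. The curator's order is [S, Theorems 2 and 3]. ∎

## References

[S] The source paper, on pure differentially private pointwise treatment-effect estimation and honest intervals from binary observational records.

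Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. (2016). Deep learning with differential privacy. *CCS*.

Amin, K., Joseph, M., and Mao, J. (2020). Pan-private uniformity testing. *COLT*.

Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Asi, H., Feldman, V., Nelson, J., Nguyen, H. L., Talwar, K., and Zhou, S. (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.

Balcer, V., Cheu, A., Joseph, M., and Mao, J. (2021). Connecting robust shuffle privacy and pan-privacy. *SODA*.

Beimel, A., Nissim, K., and Omri, E. (2008). Distributed private data analysis: simultaneously solving how and what. *CRYPTO*.

Ben-Or, M., Goldwasser, S., and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.

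Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics* 51.

Cai, T. T., Chakraborty, A., and Vuursteen, L. (2024). Federated nonparametric hypothesis testing with differential privacy constraints. arXiv:2406.06749.

Chen, Y., and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

Cheu, A., and Ullman, J. (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.

Girish, U., Sinha, M., Tal, A., and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. *FOCS*.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Hou, Y., and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

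Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
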